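# Tame and wild categories in constraint satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the categorical approach to constraint satisfaction problems (CSPs) of Hadek, Jakl, and Opršal, a signature is a finite category, and templates and instances are functors from it to finite sets. We ask which categories carry hard problems, and prove that there is no middle ground. If every core over a finite category is acyclic, in a sense defined by its one-generated subobjects, then every CSP over that category is solvable in log-space. Otherwise, some CSP over it is NP-complete.

For path categories of finite quivers without oriented cycles, which include all multisorted relational signatures, we determine the easy cases explicitly. As in Gabriel's theorem, the connected ones are given by a short list of families of trees.

## 1 Introduction

How much of the complexity of a constraint satisfaction problem is decided by its signature? For one-sorted relational structures there is little to say: unary symbols give trivial problems, and any symbol of higher arity can express 3-colouring.

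The question gains substance in the framework of Hadek, Jakl, and Opršal [15]. There, a signature is a finite category $\mathcal S$, a template is a copresheaf $A\colon\mathcal S\to\mathsf{Fin}$, and $\mathrm{CSP}(A)$ asks whether a given copresheaf has a natural transformation to $A$. They extend the dichotomy of Bulatov [7] and Zhuk [23] to this setting: $\mathrm{CSP}(A)$ is NP-complete if there is a natural transformation $\operatorname{Ran}_AA\to\mathrm{id}$, and is in P otherwise.

That theorem concerns one template at a time. We consider all templates over one category. A category builds equations into the signature, and equations can exclude hard problems. Can they exclude the NP-complete problems while keeping Horn satisfiability, linear equations, or directed reachability?

**Our contributions.** We show that they cannot, unless complexity classes collapse. Every finite category either carries an NP-complete CSP or carries only CSPs in log-space, and the two cases are told apart by the shape of the cores. For quivers without oriented cycles, we turn this criterion into a list. We do not know whether it is decidable for arbitrary finite categories.

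### 1.1 Our approach

The *cell* generated by an element $x$ of a copresheaf is the least subcopresheaf $\bar x$ containing $x$. A *zigzag* is a sequence of cells in which consecutive cells are comparable under inclusion. A *core* is a copresheaf all of whose endomorphisms are invertible.

**Definition 1.1.** A cell $c$ is a *pinch* if some two cells strictly containing $c$ are joined by a zigzag of cells not contained in $c$, but not by a zigzag of cells strictly containing $c$. A copresheaf is *acyclic* if it has no pinch. A finite category $\mathcal S$ is *tame* if every core $\mathcal S\to\mathsf{Fin}$ is acyclic, and *wild* otherwise.

In a simple graph, the pinches are the vertices that lie on cycles.

**Theorem 1.2.** *Let $\mathcal S$ be a finite category.*

1. *If $\mathcal S$ is tame, then for every $A\colon\mathcal S\to\mathsf{Fin}$, the problem $\mathrm{CSP}(A)$ is in log-space and there is no natural transformation $\operatorname{Ran}_AA\to\mathrm{id}$. Moreover, the existence of a homomorphism $X\to A$ is decidable in polynomial time when both $X$ and $A$ are given as input.*
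2. *If $\mathcal S$ is wild, then there is $B\colon\mathcal S\to\mathsf{Fin}$ with a natural transformation $\operatorname{Ran}_BB\to\mathrm{id}$. In particular, $\mathrm{CSP}(B)$ is NP-complete.*

In the tame case every promise CSP over $\mathcal S$ is in log-space as well, since an algorithm for $\mathrm{CSP}(A)$ solves $\mathrm{PCSP}(A,B)$.

For (2), we cut a core open at a pinch and use it as an edge gadget. Most of the work is in (1). There we show that a smallest instance that survives $n$ rounds of propagation along paths has size polynomial in $n$. It is also a core, hence acyclic, and acyclic instances are refuted in logarithmically many rounds. So a bounded number of rounds suffices. A second argument, based on model-theoretic stability, makes the propagation symmetric.

To state the classification, call a tree attached at a vertex $x$ of a quiver, with all arrows directed away from $x$, a *tail at $x$*. A tail may contain several arrows leaving $x$, or none.

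**Theorem 1.3.** *The path category of a finite connected quiver without oriented cycles is tame if and only if the quiver is one of the following trees.*

- **(a)** *A tree with only one sink, or with only one source.*
- **(b)** *The tree*
$$a_k\to\cdots\to a_1\to m_0\leftarrow b_1\leftarrow\cdots\leftarrow b_l,\qquad m_0\to m_1\to\cdots\to m_h$$
*with $k,l\ge1$ and with tails at $a_k$ and $b_l$, provided that $h=0$, or $k=l=1$, or $h=l=1$ and the tail at $b_1$ is empty.*
- **(c)** *The tree $q\to u\leftarrow e\to v$ together with a new vertex $p$ and an arrow $p\to z$, where $z\in\{u,e,v\}$, and with tails at $p$ and $q$, provided that both tails are empty if $z=u$.*

A disconnected quiver is tame exactly when its components are. A multisorted relational signature is the quiver with an arrow from each relation symbol to the sort of each of its coordinates, so all such signatures are covered.

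**Earlier work.** The closest results we know concern particular signatures. Feder and Vardi [13] observed a jump in complexity between balanced digraphs with four levels and with five. Four levels correspond to a quiver of type (c), whereas the quiver for five levels is not on our list. Feder, Madelaine, and Stewart [12] found a similar jump between one and two unary function symbols subject to no equations. Berg [6] proved a relative version of the homomorphism problem tractable in several varieties, including $G$-sets, and suggested that an unknown property separates such varieties from the hard ones.

Barto, DeMeo, and Mottet [2] and Barto and Mottet [3] study CSPs of individual algebras and their expansions. Trnková and Reiterman [22] study which presheaf categories contain every category of algebras, a question about full embeddings rather than about the existence of homomorphisms. Our terminology is borrowed from the theorems of Gabriel [14] and Drozd [10] in representation theory.

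### 1.2 Organisation of the paper

Section 2 fixes notation and lists the results that we quote. Sections 3 and 4 prove the two halves of Theorem 1.2, and Section 5 proves Theorem 1.3. Section 6 collects open questions.

## 2 Preliminaries

Throughout, $\mathcal S$ is a finite category with $\kappa\geq1$ morphisms, and copresheaves are finite unless stated otherwise. An element $x\in X(s)$ has *sort* $s$, we write $fx$ for $X(f)(x)$, and $|X|$ is the total number of elements. Thus $\bar x$ consists of all the elements $fx$ and has size at most $\kappa$.

We call natural transformations between copresheaves *homomorphisms*, and write $X\to A$ if one exists. Every $X$ retracts onto a core, which embeds in every copresheaf homomorphically equivalent to $X$. A *polymorphism* of $A$ is a homomorphism $A^n\to A$. The polymorphisms form the functor $\operatorname{pol}(A)\simeq\operatorname{Ran}_AA$ [15, Section 4].

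We encode $X$ as the relational structure $\mathbf X$ on the set of its elements, with a binary relation $R_f=\{(x,fx)\}$ for each morphism $f$, identities included. Homomorphisms $\mathbf X\to\mathbf A$ are the same as homomorphisms $X\to A$.

**Example 2.1.** Groups are tame, because cells are orbits and distinct orbits are incomparable. The signature category of reflexive digraphs is tame, because its only cores are the empty graph and the point.

The product of this category with $\mathbb Z_2$ is wild. Indeed, take the reflexive directed 4-cycle with the antipodal action. It is a core, since no proper non-empty invariant subgraph is connected, and both orbits of vertices generate pinches.

**Example 2.2.** Copresheaves on the quiver $q\to u\leftarrow e\to v\leftarrow p$ are bipartite multigraphs with one kind of mark on each side. This quiver is tame by Theorem 1.3. It has infinitely many cores, including all paths between the two marks. The disjoint union of an edge marked $p$ and an edge marked $q$ is a template for undirected non-reachability. Hence log-space cannot be improved in Theorem 1.2(1).

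### 2.1 Quoted results

A relational structure $\mathbf A$ has *bounded pathwidth duality* if, for some $k$, every finite $\mathbf I\not\to\mathbf A$ admits $\mathbf T\to\mathbf I$ with $\mathbf T\not\to\mathbf A$ and $\mathbf T$ of pathwidth at most $k$. A *Hagemann–Mitschke chain* is a sequence of ternary polymorphisms $p_1,\dots,p_m$ such that
$$p_1(x,y,y)=x,\qquad p_i(x,x,y)=p_{i+1}(x,y,y)\quad(i<m),\qquad p_m(x,x,y)=y.\tag{2.1}$$
We use the following four facts.

- **(F1)** If a finite relational structure $\mathbf B$ has no *Siggers polymorphism*, i.e. no $\sigma$ with $\sigma(x,y,z,x,y,z)=\sigma(y,z,x,z,x,y)$, then $\operatorname{pol}(\mathbf B)\to\mathrm{id}$ [21, 4].
- **(F2)** If $\operatorname{Ran}_BB\to\mathrm{id}$, then $\mathrm{CSP}(B)$ is NP-complete. If all values of $B$ are non-empty, then $\operatorname{Ran}_BB\simeq\operatorname{pol}(\mathbf B')$ for some finite relational structure $\mathbf B'$ [15, Sections 4 and 6].
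- **(F3)** If a finite relational structure has bounded pathwidth duality and a Hagemann–Mitschke chain, then the complement of its CSP is definable in symmetric Datalog [8; 16, Theorem 2.7]. The CSP is then in log-space [11, 20].
- **(F4)** Consider structures of bounded treewidth in a fixed finite signature of binary relations. For every first-order formula $\psi(\bar y,\bar y')$, there is a bound on the length of sequences of tuples $w_1,w_2,\dots$ in such structures for which $\psi(w_i,w_j)$ holds exactly when $i\le j$. This is a special case of a theorem of Adler and Adler [1], based on work of Podewski and Ziegler [19].

### 2.2 Acyclic copresheaves are forests

The following is a version of the join trees of database theory [5]. It is important for us that neighbours in the forest are comparable.

**Lemma 2.3.** *If $X$ is acyclic, then there is a forest on the set of cells of $X$ in which adjacent cells are comparable and, for each element $x$, the cells containing $x$ induce a connected subgraph.*

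*Proof.* Add the cells one at a time, larger cells first. We maintain that for each added cell $d$, the cells containing $d$ induce a connected subgraph. In particular, comparable cells lie in the same tree.

When $c$ is added, the cells strictly containing $c$ are already present, and no cell contained in $c$ is. Divide the cells strictly containing $c$ into classes connected by zigzags of such cells. Each class is closed upwards, so by the invariant it induces a connected subgraph. Since $c$ is not a pinch, different classes lie in different trees. Joining $c$ to one cell of each class therefore keeps the graph a forest and preserves the invariant. ∎

This forest is a tree decomposition of $\mathbf X$, so $\mathbf X$ has treewidth less than $\kappa$. By colouring greedily from the roots, we can also colour the elements of $X$ with $\kappa$ colours so that the elements of each cell have distinct colours.

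## 3 Pinches provide hardness

**Theorem 3.1.** *If some core $A\colon\mathcal S\to\mathsf{Fin}$ has a pinch, then there is $B\colon\mathcal S\to\mathsf{Fin}$ with $\operatorname{Ran}_BB\to\mathrm{id}$.*

Let $c$ be a pinch, witnessed by cells $d_0$ and $d_1$. Partition the elements of $A$ into the set $W$ of generators of $c$, the subcopresheaf $C=c\setminus W$, and the set $U=A\setminus c$. For $u\in U$ with $\bar u\supsetneq c$, put $\varepsilon(u)=1$ if $\bar u$ is joined to $d_1$ by a zigzag of cells strictly containing $c$, and $\varepsilon(u)=0$ otherwise.

Let $H=(V,E)$ be a digraph, and write its edges as $e=(e_0,e_1)$. We define a copresheaf $A[H]$ on the set $C\sqcup(W\times V)\sqcup(U\times E)$. Morphisms act on $C$ as they do in $A$, and
$$f(w,i)=\begin{cases}(fw,i)&fw\in W,\\ fw&fw\in C,\end{cases}\qquad
f(u,e)=\begin{cases}(fu,e)&fu\in U,\\ (fu,e_{\varepsilon(u)})&fu\in W,\\ fu&fu\in C.\end{cases}$$
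The only non-obvious case of functoriality is $fu\in U$ and $gfu\in W$. Then $c\subsetneq\overline{fu}\subseteq\bar u$, so $\varepsilon(fu)=\varepsilon(u)$, as required. Forgetting the second coordinates gives a homomorphism $\pi\colon A[H]\to A$.

**Lemma 3.2.** *If $A\to A[H]$, then $H$ has a loop.*

*Proof.* Let $h\colon A\to A[H]$. Since $A$ is a core, $\pi h$ is invertible. Replacing $h$ by $h(\pi h)^{-1}$, we may assume that $\pi h=\mathrm{id}$.

Write $h(u)=(u,e(u))$ for $u\in U$. By naturality, $e(fu)=e(u)$ whenever $fu\in U$. So $e(u)$ depends only on $\bar u$, and is constant along zigzags of cells not contained in $c$. In particular, generators $u_0$ of $d_0$ and $u_1$ of $d_1$ receive the same edge $e$.

Fix $w\in W$, and choose $f_0,f_1$ with $f_0u_0=f_1u_1=w$. Since $\varepsilon(u_0)=0$ and $\varepsilon(u_1)=1$, we get $(w,e_0)=h(w)=(w,e_1)$. ∎

*Proof of Theorem 3.1.* Put $B=A[K_3]$, and suppose that $B$ has a Siggers polymorphism $\sigma$. We use the usual reading of the Siggers identity as the edge list of a triangle [21]. List the edges $e^1,\dots,e^6$ of $K_3$ so that their first coordinates are $0,1,2,0,1,2$ and their second coordinates are $1,2,0,2,0,1$. For $a\in C$, $u\in U$, and $w\in W$, define
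$$\begin{aligned}h(a)&=\sigma(a,\dots,a),\\ h(u)&=\sigma\big((u,e^1),\dots,(u,e^6)\big),\\ h(w)&=\sigma\big((w,e^1_0),\dots,(w,e^6_0)\big)=\sigma\big((w,e^1_1),\dots,(w,e^6_1)\big).\end{aligned}$$
The two expressions for $h(w)$ agree by the Siggers identity, so $h\colon A\to B$ is natural. This contradicts Lemma 3.2.

Thus $B$ has no Siggers polymorphism, and in particular no nullary polymorphism. Deleting the objects at which $B$ is empty does not change its polymorphisms of positive arity. Hence (F2) and (F1) give $\operatorname{Ran}_BB\to\mathrm{id}$. ∎

Together with (F2), this proves Theorem 1.2(2).

## 4 Acyclic cores provide log-space

**Theorem 4.1.** *If $\mathcal S$ is tame and $A\colon\mathcal S\to\mathsf{Fin}$ is a non-empty core, then $\mathbf A$ has bounded pathwidth duality and a Hagemann–Mitschke chain.*

Both proofs use the acyclicity of cores much larger than $A$.

### 4.1 Forests are refuted quickly

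We count rounds of propagation along paths, in the spirit of Kozik's linear arc consistency [17]. Fix any template $A$. A *fact* about $X$ is a pair $(x,D)$ with $x\in X(s)$ and $D\subseteq A(s)$. It is read as saying that $x$ must be sent into $D$.

Let $A_x$ be the set of images of $x$ under homomorphisms $\bar x\to A$, and let $\Phi_0(X)$ consist of the facts $(x,A_x)$. For $t\ge1$, let $\Phi_t(X)$ be the least set that contains $\Phi_{t-1}(X)$ and is closed under the following rules.

- **(R1)** From $(x,D)$ infer $(fx,f(D))$.
- **(R2)** From $(fx,D)$ infer $(x,f^{-1}(D))$.
- **(R3)** From $(x,D)$ infer $(x,D\cap D')$, provided that $(x,D')\in\Phi_{t-1}(X)$.

We say that $X$ is *refuted at level $t$* if $(x,\emptyset)\in\Phi_t(X)$ for some $x$. Note that $\Phi_t(Y)\subseteq\Phi_t(X)$ for every subcopresheaf $Y\subseteq X$.

**Lemma 4.2.** *If $X$ is acyclic and $X\not\to A$, then $X$ is refuted at level $1+\lfloor\log_2|X|\rfloor$.*

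*Proof.* Root each tree of the forest from Lemma 2.3. For a cell $c$, choose a generator $x_c$, and let $F_c$ be the subtree rooted at $c$. Call a family of homomorphisms $h_d\colon d\to A$ *compatible* if, for any two adjacent cells, the two maps agree on the smaller cell. Let $D_c$ be the set of values $h_c(x_c)$ over all compatible families indexed by $F_c$. A compatible family on the whole forest glues to a homomorphism $X\to A$. Hence $D_c=\emptyset$ for some root $c$.

We prove by induction that $(x_c,D_c)\in\Phi_t(X)$ for $t=1+\lfloor\log_2|F_c|\rfloor$. For each child $d$ of $c$, choose $f$ with $x_c=fx_d$ or $x_d=fx_c$, and put $D'_d=f(D_d)$ or $D'_d=f^{-1}(D_d)$, respectively. Then
$$D_c=A_{x_c}\cap\bigcap_d D'_d.$$
By induction and (R1) or (R2), all the facts $(x_c,D'_d)$ lie in $\Phi_t(X)$. All but at most one of them lie in $\Phi_{t-1}(X)$, because at most one child has $|F_d|>|F_c|/2$. Repeated use of (R3) gives the claim. ∎

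### 4.2 Minimal counterexamples are small

The next proof identifies elements with the same colours and the same facts. Quotients of this kind are used by Nešetřil and Ossona de Mendez [18] to construct restricted dualities. Here the point is their size.

**Proposition 4.3.** *If $\mathcal S$ is tame, then for every $A$ there is $n$ such that every $X$ with $X\not\to A$ is refuted at level $n$.*

*Proof.* Put
$$N(n)=\kappa\Big(\kappa\,(n+2)^{2^{|A|}}\Big)^{\kappa}.$$
This is a polynomial in $n$, so we can choose $n$ with $1+\log_2N(n)\le n$.

Suppose that $X$ is a counterexample for this $n$ with the fewest elements. The core of $X$ is also a counterexample, so $X$ is a core, and hence acyclic. Colour $X$ with $\kappa$ colours, injectively on each cell.

The *profile* of an element $x$ consists of its colour and, for each set $D$, the least $t\le n$ with $(x,D)\in\Phi_t(X)$, or $\infty$ if there is none. Write $x\sim y$ if $x$ and $y$ have the same sort, and $fx$ and $fy$ have the same profile for every morphism $f$ from that sort. This is a congruence with at most $N(n)$ classes. Let $\rho\colon X\to X'$ be the quotient map. Because of the colours, $\rho$ maps each cell $\bar x$ isomorphically onto $\overline{\rho x}$.

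For $t\le n$, let $\Psi_t$ be the set of pairs $(\rho x,D)$ with $(x,D)\in\Phi_t(X)$. Equivalent elements have the same profile, so
$$(\rho x,D)\in\Psi_t\iff(x,D)\in\Phi_t(X)$$
for *every* $x$. It follows that, for $t\ge1$, the set $\Psi_t$ contains $\Psi_{t-1}$ and is closed under (R1)–(R3), with side facts taken from $\Psi_{t-1}$. Also $\Psi_0=\Phi_0(X')$, as $\rho$ is an isomorphism on cells. By induction, $\Phi_t(X')\subseteq\Psi_t$ for all $t\le n$.

Thus $X'$ is not refuted at level $n$. Moreover $X'\not\to A$, since $X\to X'$. Minimality gives $|X|\le|X'|\le N(n)$. But then Lemma 4.2 refutes $X$ at level $n$, a contradiction. ∎

**Lemma 4.4.** *If $\mathcal S$ is tame and $A$ is non-empty, then $\mathbf A$ has bounded pathwidth duality.*

*Proof.* We first treat instances of the form $\mathbf X$. We claim that each fact $(x,D)\in\Phi_t(X)$ is witnessed by a structure $\mathbf T$ with a root $r$ such that:

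- some homomorphism $\mathbf T\to\mathbf X$ sends $r$ to $x$;
- every homomorphism $\mathbf T\to\mathbf A$ sends $r$ into $D$;
- $\mathbf T$ has a path decomposition with bags of size at most $\kappa+t$, whose last bag contains $r$.

For $t=0$, take the cell $\bar x$. For (R1) and (R2), add a new root $r'$, the constraint $R_f(r,r')$ or $R_f(r',r)$, and the bag $\{r,r'\}$. For (R3), identify the roots of the two witnesses, and append the decomposition of the level-$(t-1)$ witness with the root added to each bag. This proves the claim. By Proposition 4.3, if $X\not\to A$, there is $\mathbf T\to\mathbf X$ of pathwidth less than $\kappa+n$ with $\mathbf T\not\to\mathbf A$.

Now let $\mathbf I\not\to\mathbf A$ be an arbitrary structure in the signature of $\mathbf A$. We may delete its isolated variables. Each constraint prescribes sorts for its variables. If two prescriptions conflict, then at most two constraints form an obstruction.

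Otherwise $\mathbf I$ presents a copresheaf $X$. Its elements are the pairs $(i,g)$, where $g$ is a morphism from the sort of the variable $i$, modulo the identifications
$$(j,g)\sim(i,gf)\qquad\text{for each constraint }R_f(i,j).$$
Since $\mathbf I\to\mathbf X$, we have $X\not\to A$. Take $\mathbf T\to\mathbf X$ as above, and choose a representative $(i_o,g_o)$ of the image of each $o\in\mathbf T$.

For each constraint $R_f(o,o')$ of $\mathbf T$, the pairs $(i_o,fg_o)$ and $(i_{o'},g_{o'})$ are linked by a chain of identifications. This chain follows a walk from $i_o$ to $i_{o'}$ in $\mathbf I$. Replace the constraint by a new path that copies this walk, contracting the constraint if the walk is empty. Also attach to each $o$ a pendant copy of one constraint at $i_o$, which fixes its sort.

The resulting structure $\mathbf T'$ maps to $\mathbf I$. If $h\colon\mathbf T'\to\mathbf A$, then $o\mapsto g_oh(o)$ is a homomorphism $\mathbf T\to\mathbf A$, so $\mathbf T'\not\to\mathbf A$. Finally, subdividing edges and adding pendant edges increases pathwidth by at most two in total, and contracting edges does not increase it. ∎

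### 4.3 Forests have no long orders

**Proposition 4.5.** *If $\mathcal S$ is tame, then every core $A$ has a Hagemann–Mitschke chain.*

*Proof.* Let $H$ be a digraph on $\{0,\dots,n\}$, with $n\ge1$. Form $L(H)$ from one copy of $A$, a copy of $A^2$ for each vertex, and a copy of $A^3$ for each edge, by identifying
$$(a,a)_i=a,\qquad(a,b)_0=a,\qquad(a,b)_n=b,$$
$$(a,b,b)_{ij}=(a,b)_i,\qquad(a,a,b)_{ij}=(a,b)_j.$$
Every element has a unique representative of one of three forms: $a$; or $(a,b)_i$ with $a\neq b$ and $0<i<n$; or $(a,b,c)_{ij}$ with $a\ne b$ and $b\ne c$. Consequently, deleting edges from $H$ gives a subcopresheaf of $L(H)$. Moreover, any $k$ elements of $L(H)$ lie in $L(H')$ for a spanning subgraph $H'$ with at most $k$ edges.

If $H$ has no directed path from $0$ to $n$, then $L(H)\to A$. To see this, let $R$ be the set of vertices reachable from $0$, and use the identity on $A$. Use the first projection at vertices in $R$, and the second at the other vertices. At an edge $ij$, use the first projection if $i,j\in R$, the third if $i,j\notin R$, and the second if $i\notin R$ and $j\in R$. These choices respect all identifications.

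Now let $H_n$ have an edge $ij$ whenever $j\le i+1$. Let $r\colon L(H_n)\to Y$ be a retraction onto a core $Y\subseteq L(H_n)$. Let $v_i\colon A^2\to Y$ be the composite of $r$ with the copy of $A^2$ at $i$. Write $v\rightsquigarrow v'$ if there is a homomorphism $p\colon A^3\to Y$ with
$$p(a,b,b)=v(a,b)\quad\text{and}\quad p(a,a,b)=v'(a,b).$$
Viewing $v$ and $v'$ as tuples of elements of $\mathbf Y$, this relation is defined by a first-order formula that depends only on $A$. By construction, $v_i\rightsquigarrow v_j$ whenever $j\le i+1$.

Take a shortest chain $v_{i_0}\rightsquigarrow\dots\rightsquigarrow v_{i_m}$ with $i_0=0$ and $i_m=n$. If $\beta\ge\alpha+2$, then $v_{i_\alpha}\not\rightsquigarrow v_{i_\beta}$. This forces $i_\beta>i_\alpha$, and so $v_{i_\beta}\rightsquigarrow v_{i_\alpha}$. The tuples $w_\alpha=v_{i_{2\alpha}}$ therefore satisfy
$$w_\beta\rightsquigarrow w_\alpha\iff\alpha\le\beta.$$
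Since $Y$ is acyclic, $\mathbf Y$ has treewidth less than $\kappa$. By (F4), $m\le M$ for a constant $M$ independent of $n$.

Choose $n>M|A^3|$. The homomorphisms $p_1,\dots,p_m\colon A^3\to Y$ that witness the chain have fewer than $n$ elements in their images altogether. So they take values in $L(H')$ for some $H'\subseteq H_n$ with fewer than $n$ edges. Such an $H'$ has no directed path from $0$ to $n$, so there is $\varphi\colon L(H')\to A$.

The polymorphisms $\varphi p_i$ satisfy the middle identities of (2.1). Moreover, $\varphi p_1(a,b,b)=g(a)$ and $\varphi p_m(a,a,b)=g(b)$, where $g$ is the restriction of $\varphi r$ to $A$. Since $A$ is a core, $g$ is invertible, and the maps $g^{-1}\varphi p_i$ form the required chain. ∎

*Proof of Theorem 4.1.* By Lemma 4.4 and Proposition 4.5, it only remains to extend the chain from $A$ to $\mathbf A$. Triples of elements that are not all of one sort occur in no relation of $\mathbf A^3$, so we may define the operations on them freely. For such a triple, let $p_1(x,y,z)$ be $z$ if $x=y$ and $x$ otherwise, and let $p_i(x,y,z)=z$ for $i>1$. Then (2.1) holds. ∎

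*Proof of Theorem 1.2(1).* Passing to the core changes neither $\mathrm{CSP}(A)$ nor the existence of $\operatorname{Ran}_AA\to\mathrm{id}$, and the empty template is trivial. Theorem 4.1 and (F3) give a log-space algorithm. A natural transformation $\operatorname{Ran}_AA\to\mathrm{id}$ would send a Hagemann–Mitschke chain to projections satisfying (2.1). These would all have to be the first projection, which violates the last identity.

For the last claim we use arc consistency, as is usual for cores of small width [9]. Compute, in polynomial time, the greatest system of sets $A'_x\subseteq A_x$ with $f(A'_x)=A'_{fx}$ for all $x$ and $f$. If $X\to A$, all these sets are non-empty.

Conversely, suppose that they are all non-empty. Every derivable fact $(x,D)$ satisfies $A'_x\subseteq D$, so the core of $X$ is refuted at no level. By Lemma 4.2 the core maps to $A$, and hence so does $X$. ∎

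## 5 A Gabriel theorem for CSPs

In this section, $Q$ is a finite connected quiver without oriented cycles, and $\mathcal S$ is its path category. For a copresheaf $X$, let $\Gamma(X)$ be the oriented multigraph on its elements with an edge $x\to\alpha x$ for each arrow $\alpha$ of $Q$ that starts at the sort of $x$. Cycles, walks, and connectivity ignore orientations unless we say otherwise.

An element of sort $s$ is an *$s$-element*, and $y$ is *below* $x$ if $y\in\bar x$. Distinct elements generate distinct cells, so we identify cells with elements.

**Lemma 5.1.** *Suppose that $\Gamma(X)$ has at most one directed path between any two elements. Then $X$ is acyclic if and only if $\Gamma(X)$ is a forest.*

*Proof.* Two elements strictly above $c$ are joined by a zigzag strictly above $c$ exactly when their directed paths to $c$ end with the same edge. So a pinch $c$ has two incoming edges whose sources are connected in $\Gamma(X)-c$, which gives a cycle.

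Conversely, on any cycle choose $c$ with no other element of the cycle below it. The two edges of the cycle at $c$ point to $c$, and the rest of the cycle shows that $c$ is a pinch. ∎

**Lemma 5.2.** *If $Q$ is not a tree, then it is wild.*

*Proof.* Take a cycle of $Q$ and its connected double cover $Z$. Complete $Z$ to a copresheaf $X$ by attaching a new representable copresheaf wherever an outgoing edge is missing. Then $Z$ is the only cycle of $\Gamma(X)$. It has at least two sources, so directed paths in $\Gamma(X)$ are determined by their ends.

Any endomorphism maps $Z$ to a closed walk without backtracking, because the projection of this walk to $Q$ does not backtrack. Hence the core of $X$ contains a cycle, and Lemma 5.1 applies. ∎

From now on, $Q$ is a tree. By Lemma 5.1, it is tame exactly when $\Gamma(X)$ is a forest for every core $X$.

We identify a set of vertices that is closed under successors with the copresheaf that has one element at each of these vertices and none elsewhere. Homomorphisms between such sets are inclusions. The set ${\downarrow}s$ of vertices reachable from $s$ is the representable copresheaf at $s$, and every cell is of this form. We write $Z+_sZ'$ for copies of $Z$ and $Z'$ glued along ${\downarrow}s$.

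A *fork* is a vertex with at least two outgoing arrows, and a *merge* is a vertex with at least two incoming arrows.

### 5.1 Necklaces

A *label* for a fork $e$ is a connected copresheaf with an $e$-element. The label ${\downarrow}e$ is called *plain*; it maps to every label. All our remaining proofs of wildness use one lemma.

**Lemma 5.3.** *Let $Q$ be tame, and let $\Lambda_1,\Lambda_2$ be labels for a fork $e$, neither of which maps to the other. Then:*

1. *${\downarrow}e$ has exactly three vertices;*
2. *every label $\Lambda$ with $\Lambda\not\to{\downarrow}e$ satisfies $\Lambda_1\to\Lambda$ or $\Lambda_2\to\Lambda$.*

*Proof.* Let $e\to u$ and $e\to v$ be distinct arrows. We treat two cases in parallel. In Case 1, statement (1) fails, and we can choose $u,v$ and a fourth vertex $w$ with an arrow $e\to w$ or $u\to w$. In Case 2, statement (2) fails for a label $\Lambda$.

Fix a *base* $e$-element in each label. Let $d$ exceed the sizes of all the labels involved, and let $n$ be a large even multiple of $d$.

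We build a necklace $X$ from *beads* indexed by $\mathbb Z/10n$. Bead $0$ is $\Lambda_1$, and bead $n$ is $\Lambda_2$. In Case 2, beads $n+d,n+2d,\dots,10n-d$ are copies of $\Lambda$. All other beads are plain.

Consecutive beads are glued along the copies of ${\downarrow}u$ or of ${\downarrow}v$ below their bases, the two kinds of *joint* alternating. In Case 1, the $u$-joint of bead $n/2$ is made along ${\downarrow}w$ instead. Since ${\downarrow}v$ is disjoint from ${\downarrow}u\cup{\downarrow}w$, each element lies in one bead or in two consecutive beads.

Let $\tilde X$ be the infinite periodic chain, with beads indexed by $\mathbb Z$, obtained by unrolling $X$. Then $\Gamma(\tilde X)\to\Gamma(X)$ is a covering of graphs. The graph of the core of $X$ is a forest, so it lifts to this covering. We obtain a homomorphism $h\colon X\to\tilde X$.

The image of $\Lambda_1$ lies in $d$ consecutive beads, at most one of which is not plain. The union of these beads maps to that one bead, or to ${\downarrow}e$ if all are plain, by identifying the bases. But $\Lambda_1$ maps to none of ${\downarrow}e$, $\Lambda_2$, and (in Case 2) $\Lambda$. So $h(\Lambda_1)$ lies within $d$ beads of a bead $i\equiv0\pmod{10n}$. Likewise, $h(\Lambda_2)$ lies within $d$ beads of a bead $j\equiv n\pmod{10n}$.

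The bases of $\Lambda_1$ and $\Lambda_2$ are joined in $X$ by a walk of length at most $2n+2$. Therefore $|i-j|<9n$, and we may assume that $i=0$ and $j=n$.

Let $\gamma$ be the walk through the bases of beads $n,n+1,\dots,10n$ of $X$ that uses only the sorts $e,u,v$. Its image under $h$ must pass through both joints of bead $n/2$ of $\tilde X$. In Case 1 this is impossible, since ${\downarrow}w$ has no element of sort $e$, $u$, or $v$.

In Case 2, every element of $\gamma$ has a whole copy of $\Lambda$ within distance $3d+1$. Hence $h$ maps a copy of $\Lambda$ into the beads close to $n/2$, which are all plain. This gives $\Lambda\to{\downarrow}e$, a contradiction. ∎

### 5.2 The list is complete

Let $Q$ be a tame tree that is not of type (a). Then it has a fork and at least two sources. We show that it is of type (b) or (c).

First, *no fork lies at or below a merge*. Otherwise, let $a,b$ be in-neighbours of the merge, and let $u,v$ be out-neighbours of the fork. The labels ${\downarrow}a+_u{\downarrow}b$ and ${\downarrow}a+_v{\downarrow}b$ are incomparable, and neither maps to ${\downarrow}a$. This contradicts Lemma 5.3(2).

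For a fork $e$, an *entry* is an arrow $p\to z$ with $p\notin{\downarrow}e$ and $z\in{\downarrow}e$. Every fork has an entry, because $Q$ is connected and $Q\ne{\downarrow}e$. Distinct entries give pairwise incomparable labels ${\downarrow}e\cup{\downarrow}p$. By Lemma 5.3(2), a fork has at most two entries.

**Some fork $e$ has two entries.** Let them start at $p$ and $q$. By Lemma 5.3(1), ${\downarrow}e=\{e,u,v\}$.

Suppose that an arrow from an outside vertex $r$ enters ${\downarrow}p\setminus{\downarrow}e$. Then the labels
$$\Lambda_1={\downarrow}e\cup{\downarrow}p\cup{\downarrow}r,\qquad\Lambda_2={\downarrow}e\cup{\downarrow}q,\qquad\Lambda={\downarrow}e\cup{\downarrow}p$$
contradict Lemma 5.3(2). The same holds with $p$ and $q$ exchanged. Hence $Q={\downarrow}e\cup{\downarrow}p\cup{\downarrow}q$.

The fork $e$ is not a merge, so after renaming, the entries are $q\to u$ and $p\to z$. Suppose that $z=u$ and that $p$ has another out-neighbour $t$. Consider
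$$\Lambda_1=({\downarrow}e\cup{\downarrow}p)+_v({\downarrow}e\cup{\downarrow}q),\qquad\Lambda_2=({\downarrow}e\cup{\downarrow}p)+_t({\downarrow}p\cup{\downarrow}q).$$
In $\Lambda_1$, the $q$-element shares its successor of sort $u$ with an $e$-element but with no $p$-element. In $\Lambda_2$ it is the other way round. So these labels are incomparable. Neither maps to ${\downarrow}e\cup{\downarrow}q$, contradicting Lemma 5.3(2). By symmetry, both tails are empty when $z=u$, and $Q$ is of type (c).

**Every fork has exactly one entry.** Choose a fork $a$ with no fork strictly above it. There is no merge at or above $a$, so the vertices above $a$ form a directed path with no side arrows. If $a$ were not a source, the last arrow of this path would be the only entry of $a$, and $Q$ would have only one source. Thus $a$ is a source.

Let $b_1\to m_0$ be its entry, and let $a=a_k\to\dots\to a_1\to m_0$ be the path from $a$. As $m_0$ is a merge, ${\downarrow}m_0$ is a path $m_0\to\dots\to m_h$. No $a_i$ with $i<k$ is a fork, since it would have two entries.

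We now follow the branch at $b_1$ upwards. Suppose that we have reached $b_j$, and that $b_1,\dots,b_{j-1}$ have no side arrows. If $b_j$ is a fork, then $a_1\to m_0$ is its only entry, so $Q={\downarrow}a\cup{\downarrow}b_j$ and we stop. Otherwise $b_j$ has at most one in-neighbour, because two in-neighbours $p,q$ would give labels ${\downarrow}a\cup{\downarrow}p$, ${\downarrow}a\cup{\downarrow}q$, and ${\downarrow}a\cup{\downarrow}b_j$ that contradict Lemma 5.3(2). So we either continue or have reached a source. It follows that $Q$ has the shape displayed in (b).

It remains to check the conditions on the parameters when $h\ge1$. In this case ${\downarrow}a$ has at least four vertices, so any two labels for $a$ are comparable. If $l\ge2$, the labels
$${\downarrow}a\cup{\downarrow}b_1\qquad\text{and}\qquad{\downarrow}a+_{m_1}{\downarrow}b_2$$
are incomparable. Indeed, only the second has a $b_2$-element, and only in the first do an $a$-element and a $b_1$-element share an $m_0$-element. Hence $l=1$.

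If $k,h\ge2$, the labels
$${\downarrow}a+_{m_1}{\downarrow}b_1\qquad\text{and}\qquad{\downarrow}a+_{m_2}({\downarrow}a_1\cup{\downarrow}b_1)$$
are incomparable. Only in the first do an $a$-element and a $b_1$-element share an $m_1$-element, and only in the second do an $a_1$-element and a $b_1$-element share an $m_0$-element. Hence $k=1$ or $h=1$.

Finally, if $b_1$ is a fork, then the argument for $l=1$, with the two sides exchanged, gives $k=1$. Thus $Q$ is of type (b).

### 5.3 The listed quivers are tame

The components of a core are cores. So it suffices to show that every connected $X$ is homomorphically equivalent to some $Y$ for which $\Gamma(Y)$ is a tree.

The sorts occurring in $X$ form a connected subquiver closed under successors. Any proper subquiver of this kind in a listed quiver is of type (a), or of type (b) with $h=0$. We may therefore assume that all sorts occur in $X$. If the terminal copresheaf $1$ maps to $X$, we take $Y=1$.

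**Type (a).** If $Q$ has one sink, every element has at most one outgoing edge, and $\Gamma(X)$ is itself a tree. If $Q$ has one source, any element of that sort gives $1\to X$.

**Type (b).** Write $a=a_k$ and $b=b_l$. A shortest path from the $a$-elements to the $b$-elements avoids the tails. Once the tails are removed, every element has at most one outgoing edge. So some $a$-element and some $b$-element lie above the same $m_h$-element. If $h=0$, this gives $1\to X$.

Suppose that $k=l=1$. Let $j$ be least such that an $a$-element and a $b$-element lie above the same $m_j$-element. We may assume that $j\geq1$. Then $Y={\downarrow}a+_{m_j}{\downarrow}b$ maps to $X$. For the converse, consider each $m_{j-1}$-element together with everything above it. Send these elements to the copy of ${\downarrow}b$ if they include a $b$-element, and to the copy of ${\downarrow}a$ otherwise. The remaining sorts have only one element each in $Y$. This defines $X\to Y$.

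Suppose that $h=l=1$ and that $b$ has no tail. Put $a_0=m_0$, and let $i$ be greatest such that an $a_i$-element and a $b$-element lie at or above the same $m_0$-element. We may assume that $i<k$. By connectivity, every $m_1$-element lies below an $a$-element, so $Y={\downarrow}a+_{m_1}({\downarrow}a_i\cup{\downarrow}b)$ maps to $X$. Conversely, send each $m_0$-element that lies below a $b$-element, and everything above it, to the second summand. Send all other elements to the first.

**Type (c).** Let $\Gamma_0$ be the part of $\Gamma(X)$ on the sorts $u,e,v$. Call an element of $\Gamma_0$ *$p$-marked* or *$q$-marked* if it is the successor of a $p$-element or of a $q$-element, respectively. Let $\delta(x)$ be the distance in $\Gamma_0$ from the $q$-marked elements to $x$.

Each $e$-element has exactly two neighbours in $\Gamma_0$, so the sorts along a shortest path run $u,e,v,e,u,\dots$. Consequently, an $e$-element at finite distance $i$ has its successors at distances $i-1$ and $i+1$.

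Let $n$ be the least value of $\delta$ on $p$-marked elements. It is finite, because a shortest path from the $q$-elements to the $p$-elements avoids the tails. If $n=0$, then $z=u$ and there are no tails. By connectivity, the doubly marked element lies below an $e$-element, so $1\to X$.

Otherwise, take a shortest path $x_0,\dots,x_n$ from a $q$-marked element to a $p$-marked element. If $n$ is odd, extend it by the other successor of $x_n$. Let $N\ge2$ be the resulting even length. Let $Y$ consist of this path, with ${\downarrow}q$ attached at $x_0$ and ${\downarrow}p$ attached at $x_n$. Then $\Gamma(Y)$ is a tree and $Y\to X$.

For the converse, send $x\in\Gamma_0$ to $x_{\delta(x)}$ if $\delta(x)\le N$. Otherwise, send it to the element of the same sort among $x_{N-2},x_{N-1},x_N$. This preserves edges, sends $q$-marked elements to $x_0$, and sends $p$-marked elements to $x_n$. The other sorts have only one element each in $Y$, so we obtain $X\to Y$.

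This completes the proof of Theorem 1.3. ∎

## 6 Conclusion

Individual finite-template CSPs come in many complexities, but the hardest CSP over a finite category is either in log-space or NP-complete. We close with three questions that our proofs leave open.

**Deciding tameness.** Wildness is semi-decidable, since one can search for a core with a pinch. Is the size of a smallest such core bounded by a computable function of the category? An explicit list of the tame posets or tame monoids would be a natural next step after Theorem 1.3.

**The homomorphism order.** For quivers, our proofs of wildness mostly come from incomparable labels. Is a finite category tame exactly when its copresheaves contain no infinite antichain in the homomorphism order?

**Degrees of wildness.** Theorem 1.2 finds one NP-complete problem over each wild category. Which wild categories carry every finite-template CSP, or every promise CSP, up to log-space equivalence?
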